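\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Bs}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Source patterns from linear Riemannian tangent space models with short epochs and correlated sources in M/EEG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Riemannian tangent space models of magneto- and electroencephalography (M/EEG) are interpreted by converting their weights into source patterns. The guarantee behind this practice, due to Kobler et al., requires the latent covariance matrix of every observation to be exactly diagonal. This excludes both sampling noise and correlated sources. We extend the guarantee to both cases. For sign-symmetric sources, the original algorithm returns the true patterns at every epoch length. Its eigenvalues are distorted by a graph Laplacian, but a single encoding source still ranks first. With $P$ channels and bounded signal parameters, $O(\log P)$ epochs suffice, and the error rate is minimax optimal in a Gaussian model. For correlated sources the original algorithm is biased. We give a curvature-corrected algorithm that is exact under arbitrary random correlations among sources and noise, provided that the log-powers follow a linear forward model, as jointly Gaussian log-powers and targets do. An example shows that recovery can be impossible when neither assumption holds.
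\end{abstract}

\section{Introduction}
\noindent
Covariance matrices summarize the band power of the sources that are mixed into M/EEG recordings. Mapping them to a Riemannian tangent space and fitting a linear model is a standard decoding method \cite{barachant,sabbagh}. Xu et al.\ \cite{xu20} derived spatial filters from such models. Kobler et al.\ \cite{kobler} combined the pattern transform of \cite{haufe} with an eigenvalue problem and showed that it yields the patterns of the sources that encode the target. Current decoders still base their interpretability on this result \cite{li26}.

The proof in \cite{kobler} assumes that the sources are exactly uncorrelated in each observation. The data then lie in a flat submanifold, where the matrix logarithm acts on each source separately. Sample covariance matrices do not lie in this submanifold, even if the sources are independent, and adding epochs does not change that. Correlated sources violate the assumption even in infinitely long epochs.

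Parts of the problem have been solved for other estimators. Source power co-modulation (SPOC) \cite{dahne} and covariate assisted principal regression \cite{zhao} use a target to find components. For independent sources, joint diagonalization is consistent at a fixed epoch length \cite{bachoc}, and sample complexities are known for a fixed number of environments \cite{bi}. The closest result for correlated sources is that of D.~Xu et al.\ \cite{xu26}. They identify the mixing matrix of $P$ dependent components from $\binom{P+3}{4}$ sufficiently varied rescalings, and estimate it by a non-convex fit. These results do not describe the parameters of a tangent space model.

We determine what the algorithm of \cite{kobler} returns for finite epochs (Theorem~\ref{t:short}), extend it to correlated sources (Theorem~\ref{t:corr}), and bound its error for finitely many epochs (Theorem~\ref{t:finite}). The next section gives the model, the algorithms and these statements. Section~III works out examples, and the appendix contains the proofs. The study is theoretical and reports no experiments.

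\section{Materials and Methods}

\subsection{Generative model}
\noindent
We observe $N$ independent copies of $(C,y)$. The target $y$ has mean $0$ and variance $1$, and the positive definite $P\times P$ covariance matrix ($P\ge2$) is
\begin{equation}
C=AEA^\top .\label{e:mix}
\end{equation}
The matrix $A$ is invertible. Its first $Q$ columns $a_1,\dots,a_Q$ are the patterns of the encoding sources, and the other columns carry noise. We model the latent covariance as
\begin{equation}
E=e^{\Lambda/2}We^{\Lambda/2},\quad \Lambda=\diag(\ell_1,\dots,\ell_Q,0,\dots,0).\label{e:lat}
\end{equation}
Here $\ell$ contains the log-powers. The random positive definite matrix $W$ is independent of $(\ell,y)$ and has an unknown law. It collects sampling fluctuations, the noise covariance, and all correlations among sources and noise. In \cite{kobler}, $W$ is diagonal and $W_{jj}=1$ for $j\le Q$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. We assume that $\|\log E\|$, $\|\ell\|$ and $\|\log W\|$ have finite second moments and that $\Sigma=\Cov(\ell)$ is invertible. The \emph{couplings} are $c=\Cov(\ell,y)$. For the usual target model
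\begin{equation}
y=b^\top\ell+b_0+\varepsilon,\label{e:lin}
\end{equation}
with $\varepsilon$ independent of $(\ell,W)$, we have $c=\Sigma b$.

A \emph{flip} is a diagonal matrix with entries $\pm1$ in the first $Q$ positions and $1$ elsewhere. A matrix is \emph{block diagonal} if it commutes with all flips, and $\Bs$ is the set of positive definite block diagonal matrices. Each result uses one of two assumptions.

\smallskip\noindent
(SYM) $(FEF,y)$ has the law of $(E,y)$ for every flip $F$.

\smallskip\noindent
(FWD) The residual $\ell-cy$ is independent of $y$, and $y$ has a density $\pi$ that is positive on some interval.

\smallskip
(SYM) holds in the model of \cite{kobler}. It also holds for nonsingular sample covariance matrices of any epoch length $T$ if, given $(\ell,y)$, each encoding source is independent of all other latent signals and has the law of its negative. Autocorrelation is unrestricted. Moreover, (SYM) survives pattern noise of the form $A(I+Z)$, absorbed into $E$, if $Z$ has independent symmetric entries and is independent of the other variables.

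(FWD) places no restriction on $W$. It holds under (\ref{e:lin}) whenever $\ell$ and $\varepsilon$ are Gaussian, that is, for log-normal powers.

\subsection{Riemannian tangent space regression model}
\noindent
Let $\delta(M,C)=\|\log(M^{-1/2}CM^{-1/2})\|_F$ be the geometric distance. The geometric mean $\bar C$ is the unique minimizer of $\Ex\,\delta(\cdot,C)^2$. It is characterized by $\Ex V=0$ \cite{karcher}, where
\[
V=\log(\bar C^{-1/2}C\bar C^{-1/2})
\]
is the tangent space feature. We keep features as symmetric matrices with the product $\langle X,Y\rangle=\tr(XY^\top)$. A linear model $\hat y=\langle B,V\rangle+\beta$ has the unnormalized pattern \cite{haufe}
\begin{equation}
D=\Ex[\langle B,V\rangle V].\label{e:pat}
\end{equation}
For every least squares solution, the normal equations give $D=\Ex[yV]$.

The \emph{original algorithm} \cite{kobler} forms $C_d=\bar C^{1/2}\exp(D/\sigma_{\hat y}^2)\bar C^{1/2}$, where $\sigma_{\hat y}^2>0$ is the variance of $\hat y$, and diagonalizes $C_d\bar C^{-1}$. Equivalently, each eigenpair $(d_k,u_k)$ of $D$ yields the pattern $\bar C^{1/2}u_k$ and the eigenvalue $\lambda_k=\exp(d_k/\sigma_{\hat y}^2)$. Patterns are ranked by $|\log\lambda_k|$.

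\subsection{M/EEG channel space model patterns}
\noindent
We first describe the population output of the original algorithm.

\begin{theorem}[short epochs]\label{t:short}
(a) Assume (\ref{e:mix}) and (SYM). Fit the model by least squares, or by any convex loss with a penalty $\tau\|B\|_F^2$, $\tau>0$. Then $a_1,\dots,a_Q$ are eigenvectors of $C_d\bar C^{-1}$. Call their eigenvalues $\lambda_1,\dots,\lambda_Q$.

For (b) and (c), use least squares and assume (\ref{e:lat}), with $FWF$ distributed as $W$ for every flip.

(b) Assume (\ref{e:lin}), and let $\ell$ be Gaussian or have independent entries. With $c$ padded by zeros,
\begin{equation}
(\log\lambda_k)_{k\le P}=\sigma_{\hat y}^{-2}(I+L)\,c,\label{e:lap}
\end{equation}
where $L$ has non-positive off-diagonal entries and zero column sums. If $W\in\Bs$, then $L=0$. For almost every $b$, the eigenvalues $\lambda_1,\dots,\lambda_Q$ are simple.

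(c) Let $Q=1$, and let $\Ex[y\mid\ell]$ be any non-decreasing function of $\ell$ that is not almost surely constant. Then $c>0$, $\lambda_k\le1$ for $k>1$, and
\begin{equation}
\log\lambda_1=\sigma_{\hat y}^{-2}c+\sum_{k>1}|\log\lambda_k| .\label{e:dom}
\end{equation}
If $W$ has a Lebesgue density, then $\lambda_k<1$ for all $k>1$.
\end{theorem}

\smallskip
By (\ref{e:dom}), a single encoding source outweighs all other components together, however noisy the covariance estimates are.

The Laplacian $L$ is an effect of curvature. For $V=U\diag(\mu)U^\top$ with orthogonal $U$, define
\begin{equation}
\Hs_V(X)=U\big[(\phi(\mu_k-\mu_l))_{kl}\circ(U^\top XU)\big]U^\top,\label{e:hess}
\end{equation}
where $\circ$ is the entrywise product, $\phi(x)=\frac x2\coth\frac x2$ and $\phi(0)=1$. This is the Hessian of half the squared distance. Since $\phi\ge1$, its averages are invertible. The inverse mean Hessian is familiar from the limit theory of intrinsic means \cite{bp}. We apply it to the pattern $D$.

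Our aim is to recover the matrix
\begin{equation}
K=A\diag(c_1,\dots,c_Q,0,\dots,0)A^{-1}.\label{e:K}
\end{equation}
One corrected pattern gives the symmetric part of $K$ in whitened coordinates. With correlated sources there is also a skew part, which we obtain by refitting the model with different observation weights.

Let $q$ be the standard normal density or a density proportional to $(h^2-y^2)_+^3$. Choose distinct centres $t_1,\dots,t_n$ such that $\pi>0$ wherever some $q(\cdot-t_r)>0$. Under (FWD) this is always possible.

\medskip\noindent
\textbf{Algorithm 1: Curvature-corrected patterns}
\begin{enumerate}
\item For each $r\le n$, let $\Ex_r$ be the expectation with weights $q(y-t_r)/\pi(y)$. Compute the weighted geometric mean $M_r$ and the features $V_r$ at $M_r$.
\item Regress $-(\log q)'(y-t_r)$ on $V_r$ by weighted least squares, and compute the pattern $D_r$ as in (\ref{e:pat}).
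\item Set $S_r=(\Ex_r\Hs_{V_r})^{-1}(D_r)$.
\item Among the solutions $X$ of the linear system
\begin{equation}
XM_r+M_rX^\top=2M_r^{1/2}S_rM_r^{1/2},\quad r\le n,\label{e:sys}
\end{equation}
take the one that minimizes $\|M_1^{-1/2}XM_1^{1/2}\|_F$. Return its eigenvectors and eigenvalues.
\end{enumerate}

\smallskip
For a Gaussian target and Gaussian $q$, the weights are proportional to $e^{t_ry}$ and step 2 is a regression on $y$ itself. With $n=1$ and $t_1=0$, the patterns are those of the original algorithm with step 3 inserted.

\begin{theorem}[correlated sources]\label{t:corr}
Assume (\ref{e:mix}), (\ref{e:lat}) and (FWD), with an arbitrary law of $W$. If $n\ge\binom{Q+2}{2}$, then the matrix selected in step 4 is exactly $K$. If (SYM) also holds, $n=1$ suffices.
\end{theorem}

\smallskip
Thus the eigenvalues are the couplings, and all noise eigenvalues are zero. Distinct nonzero couplings identify the individual patterns, and tied couplings identify their span. An upper bound on $Q$ is enough to choose $n$.

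\subsection{Model fitting and evaluation}
\noindent
\emph{Weights.} In either theorem, a simple eigenvalue of source $j$ has as left eigenvector a multiple $w_j^\top$ of row $j$ of $A^{-1}$. Hence
\[
z_j=\log(w_j^\top Cw_j)=\ell_j+\log W_{jj}+\text{const}.
\]
If all $Q$ eigenvalues are simple, it follows under (\ref{e:lin}) that
\begin{equation}
c=\Cov(z,y),\qquad b=(\Cov(z)-\Gamma)^{-1}c,\label{e:b}
\end{equation}
where $\Gamma$ is the covariance of $(\log W_{jj})_{j\le Q}$. We have $\Gamma=0$ if $W_{jj}=1$, and $\Gamma=\mathrm{Var}(\log\chi_T^2)I$ for independent white Gaussian sources. For every other left eigenvector $w^\top$, the power $w^\top Cw$ depends only on $W$, so it is independent of $y$. This separates coupled sources from spurious components.

\emph{Finitely many epochs.} In practice all means are sample means. We measure angles between patterns in the inner product given by $\bar C^{-1}$, which removes the dependence on $A$. Put
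\[
R^2=\Ex[(1+y^2)(1+\|V\|)^2],\quad
\epsilon^2=\Ex[(1+y^2)\,\delta(E,\Bs)^2].
\]
The number $\epsilon$ measures the departure from the model of \cite{kobler}, in which $\epsilon=0$.

\begin{theorem}[error bound]\label{t:finite}
For each $\alpha\in(0,1)$ there is a constant $\kappa$, depending only on $\alpha$, with the following property. Assume (\ref{e:mix}), (SYM) and $R<\infty$. Let $j\le Q$, and let the eigenvalue $d_j$ of $D=\Ex[yV]$ be separated from the other $P-1$ eigenvalues by $\gamma>0$. Run the original algorithm with any least squares fit on
\[
N\ge\kappa R^4\gamma^{-2}\log(2P)
\]
observations. Let $\hat a_j$ be the pattern whose eigenvalue has the same position as $d_j$ in decreasing order. Then, with probability at least $1-\alpha$,
\begin{equation}
\sin\angle(\hat a_j,a_j)\le\frac{\kappa R\,\epsilon}{\gamma\sqrt N}.\label{e:rate}
\end{equation}
\end{theorem}

For Algorithm 1, the sample version of (\ref{e:sys}) need not be solvable. We whiten the data by the estimate of $M_1$ and minimize the sum of squared residuals plus $N^{-1/2}\|X\|_F^2$.

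\begin{proposition}\label{p:root}
In Theorem~\ref{t:corr}, let $y$ and $q$ be standard normal, and fix the law of $(C,y)$ and the centres. Then this estimator, transformed back to channel space, satisfies $\hat K-K=O_p(N^{-1/2})$.
\end{proposition}

\section{Results and Discussion}
\noindent
\emph{Sampling noise.} Consider one encoding source and $T$ white Gaussian samples per epoch.

\begin{corollary}\label{c:wish}
Let $Q=1$ and $W=ZZ^\top/T$, where $Z$ is a $P\times T$ standard Gaussian matrix and $T\ge2P$. Let $\ell$ and $y$ be jointly Gaussian and standardized, with correlation $c>0$. If $N\ge\kappa c^{-2}\log(2P)$, the pattern with the largest eigenvalue satisfies
\[
\sin\angle(\hat a_1,a_1)\le\kappa c^{-1}\sqrt{P/(NT)}
\]
with probability at least $1-\alpha$, where $\kappa$ depends only on $\alpha$. Conversely, there is an absolute constant $\kappa_0>0$ such that every estimator has, for some $A$, an error of at least $\kappa_0\min\{1,\sqrt{P/(NT)}\}$ with probability at least $\kappa_0$.
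\end{corollary}

\smallskip
For fixed $c$ the original algorithm is therefore rate optimal, even when $N$ is far below the number $P(P+1)/2$ of features. Its eigenvalues need more care. By Theorem~\ref{t:short}(c), all $P$ population eigenvalues differ from $1$ for every finite $T$, although only one source encodes the target. Step 3 of Algorithm 1 removes this effect exactly.

\emph{Unequal or correlated log-powers.} In the model of \cite{kobler}, $D$ has the eigenvalues $(\Sigma b)_j$ and $0$, so $\log\lambda_j=(\Sigma b)_j/(b^\top\Sigma b)$. This agrees with the value $b_j/\|b\|^2$ stated there if and only if $b$ is an eigenvector of $\Sigma$. In general the weights must be computed from (\ref{e:b}).

\emph{Correlated sources.} Let $P=2$, $Q=1$, $\ell=cy$ with Gaussian $y$, and $W=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. Write $\sym X=(X+X^\top)/2$, $u=\bar C^{-1/2}a_1$ and $v=\bar C^{1/2}A^{-\top}e_1$. By (\ref{a:stein}) below, $D=c\,(\Ex\Hs_V)(\sym uv^\top)$. As $c\downarrow0$, we have $\bar C\to AWA^\top$ and $\Ex\Hs_V\to\mathrm{id}$. In the limit, $u^\top v=1$, $\|v\|=1$ and $\|u\|^2=1/(1-\rho^2)$. The leading eigenvector of $\sym uv^\top$ bisects the angle between $u$ and $v$. The population error of the original algorithm thus tends to $\frac12\arcsin|\rho|$, which is $15^\circ$ for $\rho=\frac12$. SPOC has the same limiting error, because $\Ex[yC]=\sym(K\,\Ex C)$. Algorithm 1 with three fits has population error zero for all $\rho$ and all $c\ne0$.

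Theorem~\ref{t:corr} also covers cases outside \cite{xu26}. The variability condition there asks for linearly independent quartic monomials in the scalings, so it fails as soon as two noise components are left unscaled. We need no such condition, and the number of fits is quadratic in $Q$ and independent of $P$. In return we need an observed target, so neither result contains the other.

\emph{Limitations.} The two assumptions cannot both be dropped. Let $Q=1$, $A=\left(\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right)$, $W=(A^\top A)^{-1}$ and $\ell\in\{0,\log4\}$, with $y$ as in (\ref{e:lin}). Then $C$ is $I$ or $\left(\begin{smallmatrix}5&1\\1&1\end{smallmatrix}\right)$. Let $O$ be the reflection in an eigenline of the second matrix. The mixing matrices $A$ and $OA$ give the same law of $(C,y)$, but $Oa_1$ is not parallel to $a_1=e_1$.

Recovering $b$, as opposed to the patterns and couplings, requires $\Gamma$. We have not analyzed covariance shrinkage, z-scoring of features, or pattern noise that violates (SYM).

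\section{Conclusion}
\noindent
Linear tangent space models can be interpreted without exact joint diagonalizability. For sign-symmetric sources, the established patterns are correct at every epoch length and can be estimated from few epochs. Under a linear forward model, a curvature correction and a set of reweighted fits recover patterns and couplings for any correlation structure of sources and noise.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A. Preliminaries}
\noindent
Under a congruence $C\mapsto GCG^\top$, the mean becomes $G\bar CG^\top$. The feature $V$ is conjugated by the orthogonal matrix $(G\bar CG^\top)^{-1/2}G\bar C^{1/2}$. Hence patterns are multiplied by $G$, eigenvalues are unchanged, and the solution of step 4 becomes $GXG^{-1}$. We may therefore choose coordinates freely. The inequalities $e^{-\|\log C\|}I\preceq C\preceq e^{\|\log C\|}I$ also give
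\begin{equation}
\|\log(GCG^\top)\|\le\|\log C\|+\|\log(GG^\top)\|.\label{a:tri}
\end{equation}

The next lemma uses the Fourier method for entrywise multipliers \cite[Ch.~5]{bhatia}. Part (ii) says that raising the power in one direction lowers the feature in every orthogonal direction.

\begin{lemma}\label{l:hess}
Let $V$ and $S$ be symmetric, and let $\Omega$ be skew-symmetric.

(i) For $X=S+\Omega$,
\[
\tfrac{d}{dt}\big|_{0}\log(e^{tX/2}e^Ve^{tX^\top/2})=\Hs_V(S)+\tfrac12(\Omega V-V\Omega).
\]

(ii) $\Hs_V(I)=I$. If $x\perp u$, then $x^\top\Hs_V(uu^\top)x\le0$, with strict inequality if $x^\top e^Vu\ne0$.

(iii) $\|\Hs_V(S)\|\le(1+2\|V\|)\|S\|$.
\end{lemma}

\noindent\emph{Proof.} We may take $V=\diag(\mu)$.

(i) Entry $(k,l)$ of the derivative of the argument is
\[
\tfrac12S_{kl}(e^{\mu_k}+e^{\mu_l})+\tfrac12\Omega_{kl}(e^{\mu_l}-e^{\mu_k}).
\]
By the Daleckii--Krein formula \cite{bhatia}, the derivative of the logarithm multiplies this entry by the divided difference $(\mu_k-\mu_l)/(e^{\mu_k}-e^{\mu_l})$. This gives (i).

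(ii) The first claim is $\phi(0)=1$. For $\psi=\phi-1$, the partial fraction expansion of $\coth$ gives
\begin{equation}
\psi(x)=\sum_{m\ge1}\frac{2x^2}{x^2+4\pi^2m^2}
=\int_{\mathbb R}(1-\cos\theta x)\,\nu(\theta)\,d\theta,\label{a:levy}
\end{equation}
with $\nu(\theta)=\sum_m2\pi m\,e^{-2\pi m|\theta|}>0$. Put $p_k=x_ku_k$, so that $\sum_kp_k=0$. Then
\begin{align*}
x^\top\Hs_V(uu^\top)x&=\sum_{k,l}p_kp_l\,\psi(\mu_k-\mu_l)\\
&=-\int\Big|\sum_kp_ke^{i\theta\mu_k}\Big|^2\nu(\theta)\,d\theta\le0 .
\end{align*}
If equality holds, the entire function $\sum_kp_ke^{i\theta\mu_k}$ vanishes identically. Its value at $\theta=-i$ is $x^\top e^Vu$.

(iii) By (\ref{a:levy}), $\psi(\mu_k-\mu_l)=\psi(\mu_k)+\psi(\mu_l)-J_{kl}$, where $J_{kl}$ is the integral against $\nu$ of
\[
(1-\cos\theta\mu_k)(1-\cos\theta\mu_l)+\sin\theta\mu_k\sin\theta\mu_l .
\]
So $J$ is positive semidefinite and $J_{kk}=2\psi(\mu_k)$. Schur's inequality $\|J\circ S\|\le\max_kJ_{kk}\|S\|$ \cite[Ch.~1]{bhatia} yields $\|\Hs_V(S)\|\le(1+4\max_k\psi(\mu_k))\|S\|$. Finally, $0\le\psi(x)\le|x|/2$. \hfill$\square$

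\smallskip
The first inequality of the next lemma also follows, for finitely many matrices, from a theorem of Yamazaki \cite{yamazaki}.

\begin{lemma}\label{l:mean}
Consider any law of $C=e^V$, for example an empirical one, where $V$ need not be centred. Put $g=\|\Ex V\|$ and $s^2=\Ex(1+\|V\|)^2<\infty$. Let $e^X$ be the geometric mean and $V'$ the feature at $e^X$. Then
\[
\|X\|\le g,\qquad(\Ex\|V'-V\|^2)^{1/2}\le3sg .
\]
\end{lemma}

\noindent\emph{Proof.} Let $V_t=\log(e^{-tX/2}Ce^{-tX/2})$. Lemma~\ref{l:hess}(i) gives $V-V'=\int_0^1\Hs_{V_t}(X)\,dt$. Let $x$ be a unit eigenvector for the largest eigenvalue $\xi$ of $X$. Then $\xi I-X$ is a non-negative combination of matrices $uu^\top$ with $u\perp x$. By Lemma~\ref{l:hess}(ii), $x^\top\Hs_{V_t}(X)x\ge\xi$. Since $\Ex V'=0$, we get $\xi\le x^\top(\Ex V)x\le g$. The smallest eigenvalue is at least $-g$ by the same argument.

By (\ref{a:tri}), $\|V_t\|\le\|V\|+tg$. Lemma~\ref{l:hess}(iii) now gives $\|V'-V\|\le g(1+2\|V\|+g)$, and $g\le s$ completes the proof. \hfill$\square$

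\subsection*{B. Proof of Theorem~\ref{t:short}}
\noindent
(a) We use the symmetry argument known for scatter matrices \cite{tyler}. By (SYM) and uniqueness, the geometric mean $\bar E$ of $E$ lies in $\Bs$. Replace $A$ by $A\bar E^{1/2}$, and transform $E$ and $W$ by the congruence $\bar E^{-1/2}$. This only rescales $a_1,\dots,a_Q$. It preserves all assumptions, because $\bar E$ commutes with $\Lambda$ and with the flips. After a further congruence we may assume
\begin{equation}
A=\bar C=I,\qquad V=\log E.\label{a:norm}
\end{equation}
Now $(FVF,y)$ has the law of $(V,y)$, so $\Ex[yV]$ commutes with all flips. The penalized objective is invariant under $B\mapsto FBF$, and its minimizers share the same $B$ by strict convexity of the penalty. Hence $FBF=B$, and (\ref{e:pat}) gives $FDF=D$. In both cases $D$ is block diagonal, so $e_1,\dots,e_Q$ are eigenvectors.

(b) By (\ref{e:lat}) and Lemma~\ref{l:hess}(i),
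\begin{equation}
\frac{\partial V}{\partial\ell_j}=\Hs_V(e_je_j^\top),\qquad
\tr V=\sum_j\ell_j+\log\det W.\label{a:der}
\end{equation}
We claim that $D=\sum_jc_jG_j$, with matrices $G_j$ that do not depend on $b$ and satisfy
\begin{equation}
\tr G_j=1,\qquad x^\top G_jx\le0\ \text{ for }x\perp e_j.\label{a:G}
\end{equation}

For independent entries, take $G_j=\Cov(V,\ell_j)/\Sigma_{jj}$. Its trace is $1$ by (\ref{a:der}). Given $W$ and the other entries of $\ell$, the function $x^\top Vx$ is non-increasing in $\ell_j$ by Lemma~\ref{l:hess}(ii). Its covariance with $\ell_j$ is therefore non-positive.

For Gaussian $\ell$, integration by parts \cite{stein} gives $\Cov(V,b^\top\ell)=\sum_j(\Sigma b)_j\Ex\,\partial V/\partial\ell_j$. Integrability follows from (\ref{a:tri}) and Lemma~\ref{l:hess}(iii). So $G_j=\Ex\,\partial V/\partial\ell_j$ satisfies the claim.

Take an orthonormal eigenbasis $(u_k)$ of $D$ with $u_j=e_j$ for $j\le Q$. Define $(I+L)_{kj}=u_k^\top G_ju_k$ for $j\le Q$, and let the other columns of $L$ vanish. Then (\ref{e:lap}) holds, and (\ref{a:G}) gives the signs and column sums. If $W\in\Bs$, then $V=\Lambda+\log W$, so $G_j=e_je_j^\top$ and $L=0$.

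Let $D^{(j)}$ be $D$ without row and column $j$. The eigenvalue $d_j=D_{jj}$ is simple if and only if $\det(D_{jj}I-D^{(j)})\ne0$. This is a homogeneous polynomial in $b$. At $b=\Sigma^{-1}e_j$ it is nonzero, since (\ref{a:G}) gives $D_{jj}\ge1$ and $D^{(j)}\preceq0$. Its zero set thus has measure zero.

(c) Put $f(\ell)=\Ex[y\mid\ell]$, and let $\ell'$ be an independent copy of $\ell$. Since $W$ is independent of $(\ell,y)$,
\[
D=\tfrac12\Ex\big[(f(\ell)-f(\ell'))(V(\ell,W)-V(\ell',W))\big].
\]
By (\ref{a:der}), $\tr D=\Cov(f(\ell),\ell)=c>0$. For $x\perp e_1$, the function $x^\top Vx$ is non-increasing in $\ell$, so $x^\top Dx\le0$. Hence $d_k\le0$ for $k>1$, and (\ref{e:dom}) follows from the trace. If $W$ has a density and $x\ne0$, then $x^\top Ee_1=e^{\ell/2}x^\top We_1\ne0$ for all $\ell$, almost surely. The decrease is then strict by Lemma~\ref{l:hess}(ii), so $x^\top Dx<0$. \hfill$\square$

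\subsection*{C. Proof of Theorem~\ref{t:corr}}
\noindent
\emph{Step 1: $K$ solves the system.} By (FWD),
\[
C=e^{yK/2}C_0e^{yK^\top/2},
\]
where $C_0$ is a function of $(\ell-cy,W)$ and is independent of $y$. Under $\Ex_r$, the target has density $q(\cdot-t_r)$, while $C_0$ keeps its law and remains independent of $y$. Shifting $y$ acts on $C$ by a congruence. Therefore $M_r=M(t_r-t_1)$, where
\[
M(t)=e^{tK/2}M_1e^{tK^\top/2}.
\]
Write $K_r=M_r^{-1/2}KM_r^{1/2}$, with skew part $\Omega_r$. For fixed $C_0$, Lemma~\ref{l:hess}(i) gives
\[
\partial V_r/\partial y=\Hs_{V_r}(\sym K_r)+\tfrac12(\Omega_rV_r-V_r\Omega_r).
\]
Both $V_r$ and this derivative are bounded by a constant times $1+|y|+\|\log C_0\|$. We may thus integrate by parts in $D_r=-\Ex_r[(\log q)'(y-t_r)V_r]$. The skew term drops out because $\Ex_rV_r=0$, which leaves
\begin{equation}
D_r=(\Ex_r\Hs_{V_r})(\sym K_r).\label{a:stein}
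\end{equation}
So $S_r=\sym K_r$, which is (\ref{e:sys}) for $X=K$.

Now choose coordinates with $M_1=I$. It remains to show that $K$ is orthogonal to every solution $\Omega$ of the homogeneous system. The equation for $r=1$ says that $\Omega$ is skew-symmetric.

If (SYM) holds, it also holds under $\Ex_1$, since the weights depend only on $y$. Then $A^{-1}M_1A^{-\top}\in\Bs$, so $KM_1=K$ is symmetric and $\langle K,\Omega\rangle=0$. For the general case let $n\ge\binom{Q+2}2$.

\emph{Step 2: $\Omega$ commutes with every $M(t)$.} Put $c_0=0$. Each entry of $\Omega M(t)-M(t)\Omega$ is a combination of the functions $e^{t(c_j+c_k)/2}$ with $0\le j\le k\le Q$. There are at most $\binom{Q+2}2$ of them. By Rolle's theorem and induction, a nonzero combination of $m$ real exponentials has at most $m-1$ real zeros. Each entry has $n$ zeros, so it vanishes identically.

\emph{Step 3: $\Omega$ commutes with $K$.} For real $\theta$, let $O=e^{\theta\Omega}$ and $K'=OKO^\top$. By Step 2,
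\[
e^{tK'/2}e^{tK'^\top/2}=OM(t)O^\top=e^{tK/2}e^{tK^\top/2}.
\]
Hence $e^{-tK'/2}e^{tK/2}$ is orthogonal for every real $t$. Both $K$ and $K'$ are diagonalizable with real eigenvalues. Let $P_\mu$ and $P'_{\mu'}$ be their spectral projections. Then
\[
P'_{\mu'}e^{-tK'/2}e^{tK/2}P_\mu=e^{t(\mu-\mu')/2}P'_{\mu'}P_\mu
\]
is bounded in $t\in\mathbb R$, so $P'_{\mu'}P_\mu=0$ whenever $\mu\ne\mu'$. It follows that $K-K'=\sum_{\mu,\mu'}(\mu-\mu')P'_{\mu'}P_\mu=0$. Differentiating in $\theta$ gives $\Omega K=K\Omega$.

\emph{Step 4: orthogonality.} Commuting matrices can be triangularized simultaneously over $\mathbb C$. The eigenvalues of $K$ are real and those of $\Omega$ are purely imaginary, so $\tr(K\Omega)$ is purely imaginary. It is also real. Thus $\langle K,\Omega\rangle=-\tr(K\Omega)=0$, and $K$ is the solution of least norm. \hfill$\square$

\subsection*{D. Proof of Theorem~\ref{t:finite}}
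\noindent
We use the normalization (\ref{a:norm}), which leaves $R$, $\epsilon$ and $\gamma$ unchanged. The symbol $\lesssim$ hides constants that depend only on $\alpha$. We apply Markov's inequality a fixed number of times, with total failure probability at most $\alpha$. Note that $R\ge1$ and $\gamma\le2\|D\|\le2R$.

Let $(E_i,y_i)$ be independent copies, $V_i=\log E_i$, and let $F_i$ be independent uniform flips. By (SYM) we may take $(F_iE_iF_i,y_i)$ as the observed sample. The map $\Pi X=2^{-Q}\sum_FFXF$ is the orthogonal projection onto block diagonal matrices, and $\|\Pi X\|\le\|X\|$.

\emph{Step 1: a symmetrized sample.} Consider the uniform law on all pairs $(FE_iF,y_i)$, with $F$ ranging over the flips. Its mean $\tilde E$ and least squares pattern $\tilde D$ are block diagonal, as in Theorem~\ref{t:short}(a).

For fixed symmetric $Z_i$ and independent uniform signs $\sigma_i$, we have $\Ex\|\sum\sigma_iZ_i\|\le(2\log(2P)\|\sum Z_i^2\|)^{1/2}$ \cite[Thm.~4.1.1]{tropp}. By symmetrization, independent copies of a random symmetric $Z$ satisfy
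\[
\Ex\Big\|\frac1N\sum_iZ_i-\Ex Z\Big\|\le h\sqrt{8\,\Ex\|Z\|^2},\quad h=\sqrt{\frac{\log2P}{N}}.
\]
Taking $Z=V$ and $Z=yV$ gives
\[
\Big\|\frac1N\sum\Pi V_i\Big\|+\Big\|\frac1N\sum y_i\Pi V_i-D\Big\|\lesssim Rh.
\]
Also $\frac1N\sum y_i^2\lesssim1$ and $\frac1N\sum(1+\|V_i\|)^2\lesssim R^2$. Lemma~\ref{l:mean} and the Cauchy--Schwarz inequality yield $\|\log\tilde E\|\lesssim Rh$ and $\|\tilde D-D\|\lesssim R^2h$. For large $\kappa$, the condition on $N$ gives $\|\log\tilde E\|\le1$ and $\|\tilde D-D\|\le\gamma/4$. So $e_j$ is an exact eigenvector of $\tilde D$. By Weyl's inequality its eigenvalue keeps its position and has a gap of at least $\gamma/2$.

\emph{Step 2: the observed sample.} Whiten by $\tilde E$, and put
\[
\tilde V_i=\log(\tilde E^{-1/2}E_i\tilde E^{-1/2}),\qquad Y_i=\tilde V_i-\Pi\tilde V_i.
\]
Then $\sum\Pi\tilde V_i=0$, $\frac1N\sum y_i\Pi\tilde V_i=\tilde D$ and $\|\tilde V_i\|\le\|V_i\|+1$. We use the inequality $\|\log M-\log M'\|_F\le\delta(M,M')$ \cite[Thm.~6.1.4]{bhatia}. Since the congruence by $\tilde E^{-1/2}$ preserves $\delta$ and $\Bs$,
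\[
\|Y_i\|_F=\min_{M\in\Bs}\|\tilde V_i-\log M\|_F\le\delta(E_i,\Bs).
\]
The logarithms of the whitened observations are $\Pi\tilde V_i+F_iY_iF_i$. Given all $(E_i,y_i)$, the matrices $F_iY_iF_i$ are independent and centred. Computing second moments in the Frobenius norm therefore gives
\[
g:=\Big\|\frac1N\sum F_iY_iF_i\Big\|\lesssim\frac\epsilon{\sqrt N},\quad
\Big\|\frac1N\sum y_iF_iY_iF_i\Big\|\lesssim\frac\epsilon{\sqrt N}.
\]
By Lemma~\ref{l:mean}, the whitened sample has a mean $e^X$ and a pattern $\hat D$ with $\|X\|\le g$ and $\|\hat D-\tilde D\|\lesssim R\epsilon/\sqrt N$.

\emph{Step 3: the eigenvector.} For symmetric matrices, the sine of the angle between eigenvectors in the same position is at most twice the operator norm of the perturbation divided by the unperturbed gap \cite[Cor.~1]{yws}. With a suitable sign, the unit eigenvector $\hat u$ of $\hat D$ thus satisfies $\|\hat u-e_j\|\lesssim R\epsilon/(\gamma\sqrt N)$.

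We may assume $g\le1$, since otherwise (\ref{e:rate}) is trivial for large $\kappa$. Then $\|e^{X/2}\hat u-\hat u\|\le g$. The returned pattern is $\tilde E^{1/2}e^{X/2}\hat u$. The matrix $\tilde E^{1/2}$ preserves the line through $e_j$ and has condition number at most $e$. This proves (\ref{e:rate}). \hfill$\square$

\subsection*{E. Proof of Proposition~\ref{p:root}}
\noindent
Put $\tau=N^{-1/2}$. By the bounds in Step 1 of Appendix C, the products of $e^{t_ry}$ with $1$, $V_r$, $yV_r$ and $\Hs_{V_r}$ have finite variance. Their sample means therefore have error $O_p(\tau)$. Apply Lemma~\ref{l:mean} to the weighted empirical law, whitened by $M_r$. It shows that $\hat M_r-M_r$ and the root mean square change of the features are $O_p(\tau)$.

The map $V\mapsto\Hs_V=\phi(V\otimes I-I\otimes V)$ is Lipschitz, because a Lipschitz function of symmetric matrices is Lipschitz in the Frobenius norm. So if $\mathcal TX=f$ denotes the whitened system (\ref{e:sys}), its sample version satisfies $\hat{\mathcal T}-\mathcal T=O_p(\tau)$ and $\hat f-f=O_p(\tau)$.

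By Theorem~\ref{t:corr}, in whitened coordinates $\mathcal TK=f$ and $K=\mathcal T^*\zeta$ for some $\zeta$. With $\mathcal R=(\hat{\mathcal T}^*\hat{\mathcal T}+\tau)^{-1}$,
\[
\hat K-K=\mathcal R\hat{\mathcal T}^*(\hat f-\hat{\mathcal T}K-\tau\zeta)+\tau\mathcal R(\hat{\mathcal T}-\mathcal T)^*\zeta .
\]
Each singular value $\sigma$ of $\hat{\mathcal T}$ is $O_p(\tau)$ or tends to a positive limit. Hence $\|\mathcal R\hat{\mathcal T}^*\|=\max\sigma/(\sigma^2+\tau)=O_p(1)$. Also $\|\tau\mathcal R\|\le1$, so both terms are $O_p(\tau)$. Undoing the whitening adds an error of the same order. \hfill$\square$

\subsection*{F. Proof of Corollary~\ref{c:wish}}
\noindent
\emph{Upper bound.} By Theorem~\ref{t:short}(c), $d_1$ is the largest eigenvalue and $\gamma\ge c$. For $t\ge1$, the extreme singular values of $Z$ satisfy \cite[Sec.~10.1]{hmt}
\begin{align*}
\Pr\{s_{\max}>\sqrt T+\sqrt P+t\}&\le e^{-t^2/2},\\
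\Pr\{s_{\min}<(T-P+1)/(et\sqrt T)\}&\le t^{-(T-P+1)}.
\end{align*}
For $T\ge2P$ these bound $\Ex\|\log W\|^2$ by an absolute constant. By (\ref{a:tri}) and Lemma~\ref{l:mean}, $\|\log\bar E\|$ and $R$ are then bounded by absolute constants too.

Let $\rho^2$ be the squared sample multiple correlation of the first row of $Z$ with the others. It has the law $\mathrm{Beta}(\frac{P-1}2,\frac{T-P+1}2)$. The eigenvalues of $E$ relative to its block diagonal part are $1\pm\rho$ and $1$. Using $\log^2x\le(x-1)^2/x$,
\[
\delta(E,\Bs)^2\le\log^2(1+\rho)+\log^2(1-\rho)\le\frac{2\rho^2}{1-\rho^2}.
\]
Since $\rho$ is independent of $y$, we get $\epsilon^2\le4(P-1)/(T-P-1)\le16P/T$. Theorem~\ref{t:finite} now gives the claim.

\emph{Lower bound.} This is the usual argument for spiked covariance models. Take $A$ orthogonal with first column $a$, and reveal the log-powers and the raw samples. Given $\ell$, a sample has the law $\mathcal N(0,I+(e^\ell-1)aa^\top)$. For two patterns at Euclidean angle $\vartheta$, the Kullback--Leibler divergence of the full data is
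\[
NT\,\Ex(\cosh\ell-1)\sin^2\vartheta\le NT\sin^2\vartheta .
\]
For $\eta\le\frac12$, the ball of radius $\eta$ in $\mathbb R^{P-1}$ contains $3^{P-1}$ points $v$ at mutual distance at least $\eta/3$. The patterns $(\sqrt{1-\|v\|^2},v)$ have pairwise sines between two absolute multiples of $\eta$.

Let $\eta$ be a small absolute multiple of $\min\{1,\sqrt{P/(NT)}\}$. All divergences are then below $\frac1{16}\log(3^{P-1}-1)$. By \cite[Thm.~2.5]{tsybakov}, every estimator has an error of order at least $\eta$ for one of these patterns, with probability bounded below by an absolute constant. Finally, $\bar C=A\bar EA^\top$ has bounded condition number, so Euclidean sines are comparable to those in the statement. \hfill$\square$

\end{document}
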